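# Convergence of the Auxiliary Problem Principle from a Single Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a simpler proof of Cohen's convergence theorem for the auxiliary problem principle, under its original assumptions. The cost is a coercive convex functional on a closed convex subset of a reflexive Banach space, and its differentiable part has a Lipschitz derivative. The cores are uniformly strongly convex, have uniformly Lipschitz derivatives, and may change at every step. The whole original range of step sizes is allowed. One inequality between costs and distances is established, and the estimates needed for the theorem follow by substitution. In the strongly convex case, the proof also removes a term from the a posteriori error estimate.

**Key Words.** Auxiliary problem principle, convex programming, proximal gradient methods, error estimates, reflexive Banach spaces.

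## 1. Introduction

In 1980, Cohen (Ref. 1) studied an algorithm that contains the projected gradient method and many decomposition methods. At each step, the differentiable part of the cost is linearized, and a strongly convex term built from a freely chosen functional, the *core*, is added. The basic result is Theorem 2.1 of Ref. 1, which is the subject of this note. Its original proof is the simplest that we know under the full assumptions. It makes three separate calculations: one for the decrease of the cost, one for its limit, and one for the error estimate.

Later work follows two main lines. The first combines a sufficient decrease estimate with a bound on a subgradient at the new iterate, as in Attouch, Bolte, and Svaiter (Ref. 2). It has been applied to variable cores, in finite dimension and without convexity, by Chancelier (Ref. 3), Zhu and associates (Ref. 4), and Mukkamala and Ochs (Ref. 5). In the convex case, these are essentially Cohen's estimates. Bredies (Ref. 6) gives a related descent argument in Banach spaces, with a power of the norm as the added term. The second line telescopes Bregman distances to a solution, as in Nguyen (Ref. 7) and Bùi and Combettes (Ref. 8). It requires a comparison between successive cores, which Cohen does not assume.

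Here, only one calculation is made. It adds three elementary inequalities and gives a relation, (8) below, in which no derivative remains. The decrease, the limit, the identification of fixed points with solutions, and the error estimate are all read from it.

Comparing the new iterate with an arbitrary point is an old idea. For the Euclidean core, the models for (8) are the gradient mapping inequality of Nesterov (Ref. 9, Theorem 2.2.7) and Lemma 2.3 of Beck and Teboulle (Ref. 10). An inequality of this kind for variable cores is Lemma 2.1 of Ref. 4, where the analysis covers half of Cohen's step range and uses a separate subgradient bound. Linearizing only at the old iterate is also a feature of Ref. 6. Our contribution is the particular form (8), in which every distance is measured from the old iterate, and the deduction of the whole theorem from it.

Section 2 contains the statements, and Section 3 compares the proofs. The Appendix proves everything, including the two textbook lemmas that are used. The only substantial outside fact is that bounded, closed, convex subsets of a reflexive Banach space are weakly compact and weakly sequentially compact.

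## 2. Auxiliary Problem Principle. Statement of the Results

**2.1. Preliminaries.** Throughout, $\mathcal U^f$ is a nonempty, closed, convex subset of a real reflexive Banach space $\mathcal U$. A prime denotes the Gateaux derivative (G-derivative), with values in $\mathcal U^*$. A convex, G-differentiable functional $G$ is lower semicontinuous, since it is the supremum of its tangent affine functionals. We call $G'$ *monotone with constant* $c\ge0$ if

$$\langle G'(u)-G'(x),u-x\rangle\ge c\|u-x\|^2\qquad\text{for all }u,x\in\mathcal U^f,\tag{1}$$

and *Lipschitz with constant* $C$ if

$$\|G'(u)-G'(x)\|_*\le C\|u-x\|\qquad\text{for all }u,x\in\mathcal U^f.\tag{2}$$

A functional $\Phi$ is *coercive* if the sets $\{u\in\mathcal U^f\mid\Phi(u)\le\lambda\}$, $\lambda\in\mathbb R$, are bounded. This is Assumption (A) of Ref. 1. The next two lemmas are classical.

**Lemma 2.1.** Let $G$ be convex and G-differentiable, and let $u,x\in\mathcal U^f$. Then, (1) and (2) imply, respectively,

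$$G(u)\ge G(x)+\langle G'(x),u-x\rangle+\tfrac12c\|u-x\|^2,\tag{3}$$

$$G(u)\le G(x)+\langle G'(x),u-x\rangle+\tfrac12C\|u-x\|^2.\tag{4}$$

**Lemma 2.2.** Let $\Phi:\mathcal U^f\to\mathbb R\cup\{+\infty\}$ be convex, lower semicontinuous, coercive, and finite somewhere. Then, every minimizing sequence has weak cluster points, and all of them minimize $\Phi$. In particular, a minimizer exists. If there is only one, every minimizing sequence converges weakly to it.

**2.2. Algorithm and Convergence Theorem.** Let $J:\mathcal U\to\mathbb R$ and $J_1:\mathcal U\to\mathbb R\cup\{+\infty\}$, with $J_1$ finite somewhere on $\mathcal U^f$. The master problem is

$$\text{(MP)}\qquad\min_{u\in\mathcal U^f}F(u),\qquad F=J+J_1.$$

Given cores $K^k:\mathcal U\to\mathbb R$ and numbers $\epsilon^k>0$, the $k$th auxiliary problem at a point $x\in\mathcal U^f$ is

$$\min_{u\in\mathcal U^f}\;K^k(u)+\langle\epsilon^kJ'(x)-(K^k)'(x),u\rangle+\epsilon^kJ_1(u).\tag{5}$$

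**Algorithm 2.1** (Ref. 1). Start from any $u^0\in\mathcal U^f$. For $k=0,1,\ldots$, take as $u^{k+1}$ a solution of (5) at $x=u^k$.

**Theorem 2.1.** Suppose that:

(i) $F$ is coercive;

(ii) $J$ is convex and G-differentiable, and $J'$ is Lipschitz with constant $A$;

(iii) $J_1$ is convex and lower semicontinuous, and there are $m>0$ and $r<2$ for which $J_1+m\|\cdot\|^r$ has a finite lower bound on $\mathcal U^f$;

(iv) each $K^k$ is convex and G-differentiable, and $(K^k)'$ is monotone with constant $b^k>0$ and Lipschitz with constant $B^k\le B$.

Suppose also that, for some $\alpha,\beta>0$ and all $k$,

$$\alpha\le\epsilon^k\le2b^k/(A+\beta).\tag{6}$$

Then, the following statements hold.

(a) Problem (MP) has a solution $u^*$, and each $u^{k+1}$ exists and is unique.

(b) We have $F(u^{k+1})<F(u^k)$ unless $u^k$ solves (MP), and $F(u^k)\to F(u^*)$.

(c) The sequence $\{u^k\}$ has weak cluster points, and all of them solve (MP). If $u^*$ is the only solution, then $u^k\to u^*$ weakly.

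If, in addition,

(v) $J'$ is monotone with constant $a>0$,

then:

(d) The solution $u^*$ is unique, $u^k\to u^*$ in norm, and

$$\|u^{k+1}-u^*\|\le\frac1a\,\frac{B^k}{\epsilon^k}\,\|u^{k+1}-u^k\|.\tag{7}$$

This contains Theorem 2.1 of Ref. 1, where the error estimate has the larger factor $B^k/\epsilon^k+A$ in place of $B^k/\epsilon^k$. The uniform positive lower bound on $b^k$ assumed there is omitted because (6) implies it.

**2.3. One-Step Inequality and Remarks.** When (v) is not assumed, we set $a=0$. By convexity, $J'$ is then still monotone with constant $a$. We also write $L_k=B^k/\epsilon^k$, so that $L_k\le B/\alpha$.

**Lemma 2.3.** Assume (ii)–(iv) and (6). For every $k$ and every $x\in\mathcal U^f$, problem (5) has a unique solution $y$. The value $F(y)$ is finite and, for all $u\in\mathcal U^f$,

$$F(y)+\tfrac12\beta\|y-x\|^2+\tfrac12a\|u-x\|^2\;\le\;F(u)+L_k\|y-x\|\,\|u-x\|.\tag{8}$$

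The theorem is obtained by taking for $x$ and $u$ either an iterate or a solution.

**Remark 2.1.** The right-hand side of (7) cannot be multiplied by a universal factor smaller than 1. Take $\mathcal U^f=\mathcal U=\mathbb R$, $J(u)=K^k(u)=u^2/2$, $J_1=0$, $\beta=1$, and $\epsilon^k=\alpha\le1$. The two sides of (7) are then $(1-\alpha)|u^k|$ and $|u^k|$, and $\alpha$ may be arbitrarily small.

**Remark 2.2.** For the Euclidean core in $\mathbb R^n$, with the assumptions on $J$ holding on the whole space, (7) also follows from a finer estimate of Zhang and Zhang (Ref. 11, Theorem 3.1). We do not know of an earlier statement for general cores.

Inequality (8) also gives a rate of the type found in Refs. 6, 10, and 12. It is not needed for the theorem.

**Corollary 2.1.** Assume (i)–(iv) and (6). Then, $D=\sup_k\|u^k-u^*\|$ is finite and

$$F(u^k)-F(u^*)\le\frac{2B^2D^2}{\alpha^2\beta\,(k+2)}\qquad\text{for all }k\ge1.\tag{9}$$

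## 3. Discussion and Conclusions

The present proof shares Lemma 2.1 and the compactness argument of Lemma 2.2 with the original one, which was already short. Beyond these, three parts of the original proof disappear.

First, Ref. 1 needs the variational inequality of the master problem, as both a necessary and a sufficient condition, and a separate lemma to recognize fixed points as solutions. Here, only a necessary condition for (5) is written, and it is written once. Inequality (8) shows both that fixed points are solutions and that solutions are fixed points.

Second, Ref. 1 identifies the limit of the cost by linearizing $J$ again, at $u^{k+1}$, and estimating the change in $J'$. The subgradient bound of Refs. 2–5 is the modern form of this step. Here, the decrease and the limit come from the cases $u=u^k$ and $u=u^*$ of the same inequality, and no subdifferential calculus is used.

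Third, Ref. 1 obtains the error estimate by adding two variational inequalities and applying both Lipschitz conditions again. Here, it follows from two instances of (8) and $2st\le s^2+t^2$. The difference $J'(u^{k+1})-J'(u^k)$ is never formed, which is why $A$ is absent from (7).

As a result, each of the constants $a$, $A$, $b^k$, $B^k$ enters through a single inequality in the proof of Lemma 2.3. After that lemma, the argument involves only costs and distances. The relaxed and saddle-point algorithms of Ref. 1 have their own theorems, which are not treated here.

## 4. Appendix: Proofs

**4.1. Proof of Lemmas 2.1 and 2.2.** The restriction of $G$ to a segment is convex and differentiable, hence it is the integral of its derivative. Thus,

$$G(u)-G(x)-\langle G'(x),u-x\rangle=\int_0^1\langle G'(x+t(u-x))-G'(x),u-x\rangle\,dt.$$

The integrand is at least $ct\|u-x\|^2$ under (1), and at most $Ct\|u-x\|^2$ under (2). This proves Lemma 2.1.

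For real $\lambda>\inf\Phi$, the sets $\{u\in\mathcal U^f\mid\Phi(u)\le\lambda\}$ are bounded, closed, and convex, hence weakly compact. A minimizing sequence eventually stays in each of them. It therefore has weak cluster points, and these lie in the intersection of the sets, which is the set of minimizers. Finally, a sequence in a compact set with only one cluster point converges to that point. □

**4.2. Proof of Lemma 2.3.** The cost in (5) is lower semicontinuous and, by (iv), strictly convex on its domain in $\mathcal U^f$. It is coercive, because $K^k$ grows at least quadratically by (3), while the other terms have a subquadratic lower bound by (iii). By Lemma 2.2, it has a minimizer $y$. This minimizer is unique, and $J_1(y)$ is finite.

Let $u\in\mathcal U^f$. We may suppose $J_1(u)$ finite, since (8) is trivial otherwise. Put

$$q=\big[(K^k)'(y)-(K^k)'(x)\big]/\epsilon^k.$$

For $0<t\le1$, the cost in (5) is no smaller at $y+t(u-y)$ than at $y$. Bound the increment of $J_1$ by $t(J_1(u)-J_1(y))$, divide by $t\epsilon^k$, and let $t\to0$. This gives

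$$J_1(y)-J_1(u)\le\langle J'(x),u-y\rangle+\langle q,u-y\rangle.\tag{10}$$

Expanding $J$ about $x$, with (4) for $J(y)$ and (3) for $J(u)$, gives

$$J(y)-J(u)\le\langle J'(x),y-u\rangle+\tfrac12A\|y-x\|^2-\tfrac12a\|u-x\|^2.\tag{11}$$

By (iv), and since $b^k/\epsilon^k\ge\frac12(A+\beta)$,

$$\langle q,u-y\rangle=\langle q,u-x\rangle-\langle q,y-x\rangle\le L_k\|y-x\|\,\|u-x\|-\tfrac12(A+\beta)\|y-x\|^2.\tag{12}$$

The sum of (10), (11), and (12) is (8). □

**4.3. Proof of Theorem 2.1.** Lemmas 2.2 and 2.3 give (a). Put $d_k=\|u^{k+1}-u^k\|$ and $e_k=\|u^k-u^*\|$.

*Take $x=u^k$ in* (8). The choices $u=u^k$ and $u=u^*$ give, respectively,

$$F(u^{k+1})+\tfrac12\beta d_k^2\le F(u^k),\tag{13}$$

$$F(u^{k+1})-F(u^*)+\tfrac12ae_k^2\le L_kd_ke_k.\tag{14}$$

If $d_k>0$, the cost decreases strictly by (13). If $d_k=0$, then $u^k=u^{k+1}$ solves (MP) by (14).

The values $F(u^k)$, $k\ge1$, are finite, nonincreasing, and bounded below. Hence, $d_k\to0$ by (13), and $\{e_k\}$ is bounded by (i). Since $L_k\le B/\alpha$, (14) shows that $F(u^k)\to F(u^*)$. This proves (b), and (c) follows from Lemma 2.2.

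*Now assume* (v), *and take $x=u^*$ in* (8). Since $F(y)\ge F(u^*)$, the choice $u=u^*$ forces $y=u^*$. Thus, (8) reads

$$\tfrac12a\|u-u^*\|^2\le F(u)-F(u^*)\qquad\text{for all }u\in\mathcal U^f.\tag{15}$$

So $u^*$ is unique, and $e_k\to0$ by (b). Inserting (15), with $u=u^{k+1}$, into (14) gives

$$ae_ke_{k+1}\le\tfrac12a\,(e_{k+1}^2+e_k^2)\le L_kd_ke_k.$$

If $e_k>0$, division by $ae_k$ yields (7). If $e_k=0$, the second inequality gives $e_{k+1}=0$, and (7) holds as well. □

**4.4. Proof of Corollary 2.1.** The finiteness of $D$ was shown above. Put $L=B/\alpha$. Since $Lds-\frac12\beta d^2\le L^2s^2/(2\beta)$ for all real $d,s$, inequality (8) implies

$$F(u^{k+1})\le F(u)+\frac{L^2}{2\beta}\|u-u^k\|^2\qquad\text{for all }u\in\mathcal U^f.$$

Following Nesterov (Ref. 12), take $u=u^k+t(u^*-u^k)$, with $0<t\le1$. Write $g_k=F(u^k)-F(u^*)$ and $M=L^2D^2/(2\beta)$. The case $k=0$, $t=1$ gives $g_1\le M\le4M/3$. For $k\ge1$, convexity gives

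$$g_{k+1}\le(1-t)g_k+Mt^2.$$

If $g_k\le4M/(k+2)$, the choice $t=2/(k+2)$, familiar from the conditional gradient method, yields

$$g_{k+1}\le4M(k+1)/(k+2)^2\le4M/(k+3).$$

By induction, $g_k\le4M/(k+2)$ for all $k\ge1$, which is (9). □
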